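# Exact minimum constraint removal in polynomial time for bounded clutter in any fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum constraint removal (MCR) problem asks for the fewest obstacles whose removal lets a robot reach its goal. This paper proves that MCR with unit costs is solvable exactly in polynomial time, in any fixed dimension, when the obstacles are connected and each meets a bounded number of others. The configuration space and the obstacles are assumed to be semialgebraic sets of bounded description complexity. The proof rests on a structure theorem. If any two points of one obstacle can be joined by removing at most $k$ obstacles, then an optimal removal set can be ordered so that each step of the path touches only $4k$ consecutive obstacles. The exponent of the resulting algorithm is $O(k)$, which is optimal on graphs under the Exponential Time Hypothesis. On graphs with bounded $k$ and obstacles of arbitrary size, a search with lookahead is a polynomial-time approximation scheme. Three applications are given: obstacles of fixed shape and bounded ply, mobile robots among small obstacles of bounded density, and excavation in voxel grids.

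**Keywords**

Motion planning, computational complexity, minimum constraint removal, barrier resilience

## 1. Introduction

Hauser (2014) introduced MCR so that a planner could explain a failure or choose which objects to move aside. He proved it NP-hard, yet found that spatially coherent instances were easy in experiments. The classes he proved tractable, such as disjoint obstacles and half-spaces, do not account for this. He asked whether MCR is polynomial for obstacles of a fixed shape, and for connected obstacles that each meet a bounded number of others. He also asked for approximation algorithms with small error.

Most later theory concerns a point moving in the plane. The problem is NP-hard for convex polygons (Erickson and LaValle, 2013) and for axis-parallel rectangles (Eiben et al., 2018). Connected planar obstacles admit a constant-factor approximation (Kumar et al., 2021) and an exact algorithm that is exponential in the optimum (Kumar et al., 2022). The closest geometric result is by Korman et al. (2018). They give an approximation scheme for similarly sized fat planar regions of bounded complexity and bounded *ply*, the largest number of obstacles that contain one point. Thomas et al. (2023) state that Hauser's second class is intractable, but their argument counts the states of one particular search and gives no reduction.

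This paper identifies a tractable class that includes spatial, rotating and articulated robots. All obstacles have unit cost. In the continuous setting, dimension and description complexity are fixed.

- MCR is polynomial for connected obstacles that each meet a bounded number of others (Theorem 5). This answers Hauser's second question for obstacles of bounded description complexity.
- MCR is polynomial for similarly sized fat connected obstacles of bounded ply (Corollary 1). For such shapes this answers his first question at bounded ply, and replaces a planar approximation scheme by an exact algorithm in every dimension.
- MCR is polynomial for a fixed mobile robot among obstacles of bounded size and density (Corollary 2). This includes the excavation problem that Hauser proposed (Corollary 4).
- On graphs, connected obstacles that each meet a bounded number of others admit an approximation scheme, however large the obstacles are (Theorem 3).

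We do not settle the case of unit disks with unbounded ply.

The starting idea is that a path which revisits an obstacle can be shortcut through it. It appears in Bereg and Kirkpatrick (2009) and Korman et al. (2018). It also appears in Chechik et al. (2017), whose exact algorithm for *secluded paths* in unweighted graphs of bounded degree is the closest combinatorial precedent. Their problem is the case of MCR in which the obstacles are the closed neighborhoods of all vertices, so it has no free space. In motion planning, one free region may border arbitrarily many obstacles. Theorems 2 and 4 show that this difference changes the complexity.

## 2. The minimum constraint removal problem

**Continuous MCR**

*Input.* A path-connected configuration space $\mathcal C\subseteq\mathbb R^d$, obstacles $O_1,\dots,O_n\subseteq\mathcal C$, and endpoints $q_s,q_g\in\mathcal C$.

*Output.* A path from $q_s$ to $q_g$ that meets the fewest obstacles.

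**Discrete MCR**

*Input.* A connected undirected graph $G$, a *cover* $C[v]\subseteq\{1,\dots,n\}$ for each vertex, and vertices $s,t$. Obstacle $i$ is the set $O_i=\{v: i\in C[v]\}$. The cover of a subgraph is the union of the covers of its vertices.

*Output.* An $s$–$t$ path with a smallest cover. The size of this cover is denoted by $\mathrm{opt}$.

**Definition.** The *removal distance* $\delta(u,v)$ is the smallest size of the cover of a $u$–$v$ path, endpoints included. An instance has *span* at most $k$, for an integer $k\ge1$, if $\delta(u,v)\le k$ whenever $u$ and $v$ lie in a common obstacle.

The same definition applies to continuous instances. The function $\delta$ is symmetric and satisfies the triangle inequality, and taking $u=v$ shows that $|C[v]|\le k$. If each obstacle is connected and meets at most $\Delta$ others, then the span is at most $\Delta+1$, because a path can stay inside the obstacle. Our algorithms receive the bound $k$ as input.

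Call a vertex *free* if its cover is empty. We *normalize* a discrete instance in two steps.

1. Delete the obstacles that cover $s$ or $t$. They belong to every solution.
2. Add an edge between any two vertices that are joined by a path whose interior vertices are free. Then delete all free vertices other than $s$ and $t$.

The first step cannot increase the span, and the second preserves $\delta$. Normalization takes polynomial time, and exact or approximate solutions carry back to the original instance.

**Definition.** The *contact graph* of a normalized instance has the obstacles as its vertices. Two obstacles are adjacent in it if they cover equal or adjacent vertices of $G$.

## 3. Analysis and algorithms for discrete MCR

### 3.1. Optimal removal sets are thin

An optimal path may sweep back and forth over a long sequence of obstacles, so the order in which it visits them is a poor basis for a search. The following theorem supplies a better order.

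**Theorem 1.** *Let $P$ be an optimal simple path in a normalized instance of span at most $k$. Its cover $S^\star$ can be ordered so that:*

1. *For each edge $uv$ of $P$, the set $C[u]\cup C[v]$ lies in a block of at most $4k$ consecutive obstacles.*
2. *Each block of at most $4k$ consecutive obstacles lies in a connected subgraph of the contact graph with at most $21k$ vertices.*

Define the *height* of a vertex by $h(v)=\delta(s,v)$. Then $h(s)=0$, $h(t)=\mathrm{opt}$, and $0\le h\le\mathrm{opt}$ along $P$. If two vertices are adjacent, or lie in a common obstacle, their heights differ by at most $k$.

The *level* $\ell(i)$ of an obstacle $i\in S^\star$ is the least height of a vertex of $P$ in $O_i$. Every vertex $v$ of $P$ in $O_i$ therefore satisfies

$$\ell(i)\le h(v)\le \ell(i)+k. \tag{1}$$

Let $F(r)$ be the number of obstacles in $S^\star$ of level at most $r$. The key fact is that $F(r)$ stays within $k$ of $r$, however long the path is.

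**Lemma 1.** *For integers $r$, we have $F(r)\le r+k$ if $r\ge0$, and $F(r)\ge r-k+1$ if $r<\mathrm{opt}$.*

*Proof.* For the upper bound, let $v$ be the last vertex of $P$ with $h(v)\le r+k$. By (1), all later vertices are covered only by obstacles of level greater than $r$. Replace the part of $P$ up to $v$ by an optimal $s$–$v$ path. The resulting walk has a cover of size at most $(r+k)+(\mathrm{opt}-F(r))$. This is at least $\mathrm{opt}$, so $F(r)\le r+k$.

The lower bound is trivial for $r<0$. Otherwise, let $u$ be the vertex just before the first vertex of $P$ of height greater than $r$. Every obstacle on the part of $P$ up to $u$ has level at most $r$. Hence $F(r)\ge h(u)\ge r+1-k$. □

Subtracting the two bounds gives, for integers $a\le b$ with $a\le\mathrm{opt}$ and $b\ge0$,

$$|\{i\in S^\star : a\le\ell(i)\le b\}|\le b-a+2k. \tag{2}$$

For integers $0\le a<b\le\mathrm{opt}$, a *crossing* of $[a,b]$ is a subpath of $P$ with one end of height at most $a$, the other end of height at least $b$, and all heights strictly between $a-k$ and $b+k$. Any subpath that contains a vertex of height at most $a$ and one of height at least $b$ contains a crossing: take a minimal subpath with this property.

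**Lemma 2.** *The cover of a crossing of $[a,b]$ has fewer than $b-a+5k$ obstacles. Any two crossings of $[a,a+5k]$ share an obstacle.*

*Proof.* By (1), the obstacles on any crossing of $[a,b]$ have levels in $[a-2k+1,\,b+k-1]$. By (2), at most $b-a+5k-2$ obstacles have such levels. The triangle inequality shows that each crossing meets at least $b-a$ obstacles. When $b-a=5k$, two crossings each meet at least $5k$ obstacles out of a common set of fewer than $10k$. □

*Proof of Theorem 1.* Order $S^\star$ by level, breaking ties arbitrarily.

Let $uv$ be an edge of $P$, and let $r$ be the smaller height of its ends. The obstacles of $C[u]\cup C[v]$ have levels in $[r-k,r+k]$. The obstacles with these levels form a block, and by (2) it has at most $4k$ members. This proves Statement 1.

For Statement 2, let the $j$th obstacle have level $\ell$. Then $F(\ell-1)<j\le F(\ell)$, so Lemma 1 gives $j-k\le\ell<j+k$. Hence the least and greatest levels $a,b$ in a block of at most $4k$ obstacles satisfy $b-a<6k$.

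Call a maximal subpath of $P$ with all heights in $(a-6k,\,b+6k)$ a *run*. The cover of a run is connected in the contact graph, since only $s$ and $t$ are free. By (1) and (2), all runs together meet fewer than $21k$ obstacles.

Let $M$ be the run containing the first vertex of $P$ of height at least $\min(b+5k,\mathrm{opt})$. Followed backward from this vertex, $M$ reaches either $s$ or a vertex of height at most $a-5k$.

Each obstacle of the block covers a vertex of $P$ with height in $[a,b]$. Let $R$ be the run containing that vertex. Following $R$ backward shows that one of three cases holds.

- *$R$ contains $s$.* Then $a-6k<0$, so $M$ also extends back to $s$, and $R=M$.
- *$R$ contains a vertex of height at most $a-5k$.* Then $a\ge5k$, and both $R$ and $M$ contain crossings of $[a-5k,a]$.
- *$R$ contains a vertex of height at least $b+5k$.* Then $b+5k\le\mathrm{opt}$, and both $R$ and $M$ contain crossings of $[b,b+5k]$.

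By Lemma 2, $R$ equals $M$ or shares an obstacle with it. The covers of $M$ and of all these runs $R$ form the required connected set. □

### 3.2. Exact search with bounded memory

Hauser's exact search extends one path and remembers every obstacle on it. The search below remembers at most $4k$ obstacles, together with the connections already established among their vertices. It can therefore assemble several pieces of the final path at once.

For a set $X$ of obstacles, let $V(X)=\{v:C[v]\subseteq X\}$, and let $G(X)$ be the subgraph induced by $V(X)$. Both $s$ and $t$ always belong to $V(X)$. Call $X$ *admissible* if $|X|\le4k$ and $X$ lies in a connected subgraph of the contact graph with at most $21k$ vertices. The empty set is admissible. A *state* is a pair $(X,\pi)$, where $X$ is admissible and $\pi$ is an equivalence relation on $V(X)$.

**Window-Search:**

1. Start with $X=\emptyset$, and let $\pi$ be connectivity in $G(\emptyset)$.
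2. Explore states in order of cost, using two kinds of move.
   - *Remove $i$*, at cost 1. Add $i$ to $X$. Replace $\pi$ by the equivalence relation generated by $\pi$ and the edges of the new $G(X)$.
   - *Forget $i$*, at cost 0. Delete $i$ from $X$, and restrict $\pi$ to the new $V(X)$.
3. Stop at the first state in which $s$ and $t$ are equivalent. Return the set $S$ of all obstacles removed on the way to it, and an $s$–$t$ path in $G(S)$.

**Theorem 2.** *Consider a normalized instance of span at most $k$ in which each obstacle covers at most $m$ vertices. Let $\beta\ge2$ bound the degree of its contact graph. Window-Search finds an optimal solution in time*

$$n\,\beta^{O(k)}\,(2km)^{O(km)}.$$

*This is polynomial for fixed $k$ and $m$, and linear if $\beta$ is also fixed.*

*Proof.* After any sequence of moves, equivalent vertices are connected in $G(S)$, where $S$ is the set removed so far. Also, $|S|$ is at most the cost. It therefore suffices to exhibit a successful sequence of cost $\mathrm{opt}$.

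Let $i_1,\dots,i_{\mathrm{opt}}$ be the order from Theorem 1. Remove the obstacles in this order, and for $j>4k$ forget $i_{j-4k}$ just before removing $i_j$. By Statement 2, every set that occurs is admissible. Let $(X_j,\pi_j)$ be the state after $j$ removals, and put $G_j=G(X_0)\cup\dots\cup G(X_j)$.

We claim that vertices of $V(X_j)$ that are connected in $G_j$ are equivalent in $\pi_j$. This holds for $j=0$. For $j>0$, consider a vertex in both $G_{j-1}$ and $V(X_j)$. Its cover lies in $X_j\setminus\{i_j\}$, so it belongs to $V(X_{j-1})$ and survives the Forget move. A path in $G_j$ between vertices of $V(X_j)$ splits into edges of $G(X_j)$ and subpaths of $G_{j-1}$ whose ends are such vertices. The claim follows by induction.

By Statement 1, every edge of $P$ lies in some $G(X_j)$. Hence $s$ and $t$ are equivalent in the final state.

For the running time, a connected set of at most $21k$ obstacles is the vertex set of a walk of length less than $42k$ in the contact graph. There are thus $n\beta^{O(k)}$ admissible sets. Since $|V(X)|\le4km+2$, each carries at most $(2km)^{O(km)}$ relations. A state with $X\ne\emptyset$ has $\beta^{O(k)}$ moves, and at most two states have $X=\emptyset$. We index states by the least obstacle they contain and use breadth-first search with costs 0 and 1. This gives the stated bound. □

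### 3.3. Search with lookahead

When obstacles cover many vertices, there are too many relations $\pi$ to enumerate. A simpler search then comes arbitrarily close to the optimum. It plans short hops exactly and ignores any sharing of obstacles between hops.

**Lookahead-Search($L$):**

1. Compute the components of $G(X)$ for every set $X$ of at most $L$ obstacles. This finds $\delta(u,v)$ and an optimal $u$–$v$ path whenever $\delta(u,v)\le L$.
2. Join each such pair by a *hop* of length $\delta(u,v)$.
3. Find a shortest sequence of hops from $s$ to $t$, and concatenate their paths.

**Theorem 3.** *If the span is at most $k$ and $L>11k$, then Lookahead-Search returns a path whose cover has size at most*

$$\left(1+\frac{16k}{L-11k}\right)\mathrm{opt}.$$

*It runs in $(n+1)^L$ times a polynomial in the input size. For fixed $k$, it is therefore a polynomial-time approximation scheme.*

*Proof.* The cover of the output is no larger than the total hop length. If $\mathrm{opt}\le L$, one hop is optimal. Otherwise put $D=L-11k$, and let $J$ be the least integer with $(J+1)D+5k\ge\mathrm{opt}$. Then $1\le J\le\mathrm{opt}/D$.

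For $0\le j<J$, choose a crossing $\sigma_j$ of $[jD,\,(j+1)D+5k]$. Take $\sigma_0$ to be the part of $P$ from $s$ to its first vertex of height at least $D+5k$. Let $\sigma_J$ be the part of $P$ from its last vertex of height at most $JD$ to $t$. This is a crossing of $[JD,\mathrm{opt}]$.

For $1\le j\le J$, both $\sigma_{j-1}$ and $\sigma_j$ contain crossings of $[jD,\,jD+5k]$. By Lemma 2 they share an obstacle. Let $p_j$ be a vertex of $\sigma_j$ in that obstacle, and put $p_0=s$ and $p_{J+1}=t$.

For $j<J$, we can travel from $p_j$ along $\sigma_j$ to the obstacle shared with $\sigma_{j+1}$, and then to $p_{j+1}$ at an extra cost of at most $k$. By Lemma 2,

$$\delta(p_j,p_{j+1})\le (D+10k)+k=L.$$

Likewise, $\delta(p_J,t)\le\mathrm{opt}-JD+5k\le L$. All these pairs are hops, and their total length is at most

$$\mathrm{opt}+11kJ+5k\le\mathrm{opt}+16kJ\le(1+16k/D)\,\mathrm{opt}.\qquad\square$$

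### 3.4. Lower bounds on the exponent

The exponent in Theorem 2 has to grow with the span. Let $N$ denote the input size, and let $f$ range over computable functions.

**Theorem 4.** *The following statements hold:*

1. *Under the Exponential Time Hypothesis (ETH), discrete MCR has no algorithm with running time $f(k,m)N^{o(k)}$, even for connected obstacles that each meet fewer than $k$ others.*
2. *Unless FPT = W[1], continuous MCR in $\mathbb R^3$ has no algorithm with running time $f(\Delta)N^{O(1)}$ for axis-parallel boxes that each meet at most $\Delta$ others.*

*Proof.* We reduce from MULTICOLORED CLIQUE, in the manner of earlier reductions for labeled paths (Fellows et al., 2010). Its input is a graph $H$ with vertex classes $U_1,\dots,U_\kappa$, and it asks for a clique with one vertex in each class. It is W[1]-hard, and under ETH it has no $f(\kappa)|H|^{o(\kappa)}$ algorithm (Cygan et al., 2015). We may assume that $\kappa\ge2$ and that every two classes are joined by an edge.

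For Statement 1, number the pairs of classes from 1 to $M=\binom\kappa2$, and create free vertices $z_0=s,z_1,\dots,z_M=t$. For the $j$th pair $(U_a,U_b)$, create a vertex $x_{j,u}$ with cover $\{u\}$ for each $u\in U_a\cup U_b$. Join it to $z_{j-1}$ if $u\in U_a$, and to $z_j$ otherwise. Join $x_{j,u}$ to $x_{j,w}$ for each edge $uw$ between the two classes.

An $s$–$t$ path uses an edge of $H$ between every two classes. Hence $\mathrm{opt}\le\kappa$ exactly when the clique exists. Now add, for each $u$, a vertex adjacent to all the $x_{j,u}$ and covered by $u$ and by $\kappa$ new obstacles. No solution of size $\kappa$ uses these vertices. Every obstacle is now connected, covers at most $\kappa$ vertices, and meets at most $\kappa$ others. Taking $k=\kappa+1$ proves Statement 1.

For Statement 2, omit the added vertices and make every $x_{j,u}$ free. Subdivide every edge by a vertex called a *gate*. The gate between $x_{j,u}$ and a $z$-vertex has cover $\{u\}$, and every other gate gets a new obstacle of its own. A path meets at least one obstacle per class and one new obstacle per pair. It meets only $Q=\kappa+M$ obstacles exactly when it selects a clique.

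Number the free vertices $1,2,\dots$. Number the gates $1,\dots,\Gamma$ so that gates with the same obstacle are consecutive. Form a set $U\subset\mathbb Z^3$ as follows.

- Free vertex $e$ contributes the points $(x,0,3e)$ for $0\le x\le3\Gamma$.
- Gate $g$, with neighbors $e^+$ and $e^-$, contributes $(3g,y,0)$ for $|y|\le2$, the columns $(3g,\pm2,z)$ for $0\le z\le3e^\pm$, and the points $(3g,\pm1,3e^\pm)$.

The grid graph on $U$ represents our graph, with gate $g$ at $(3g,0,0)$. An obstacle with gates $g,\dots,g'$ becomes the box $(3g-\frac34,\,3g'+\frac34)\times(-\frac34,\frac34)^2$. At each lattice point outside $U$ but within $\ell_\infty$-distance 1 of it, center $Q+1$ copies of an open cube of side $\frac32$.

A grid path in $U$ avoids the cubes and meets boxes only at its gates. Conversely, a continuous path that starts in $U$ and meets at most $Q$ obstacles avoids the cubes. It therefore stays in the interior of the union of the closed unit voxels centered on $U$. The voxels it meets are connected through faces, and it meets the box of every gate whose voxel it meets. So the answer for budget $Q$ is preserved. Each obstacle meets $O(\kappa Q)$ others, which proves Statement 2. □

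## 4. An exact planner for continuous MCR

A continuous instance has *bounded description complexity* if $\mathcal C$ and each obstacle are defined by Boolean combinations of at most $c$ polynomial inequalities of degree at most $c$. The coefficients are rational, the endpoints are algebraic, and $c$ and $d$ are constants.

A *cell* is a connected component of the set of configurations that lie in exactly a given set of obstacles. The *partition graph* has one vertex per cell, with that set as its cover. Two cells are adjacent if one meets the closure of the other. The planner builds this graph, normalizes it, and runs one of the two searches.

We use three standard facts from real algebraic geometry (Schwartz and Sharir, 1983; Basu et al., 2006). Connected semialgebraic sets are path connected. In fixed dimension and degree, one can compute in polynomial time a decomposition into connected sets on which given polynomials have constant signs, together with their adjacencies and connecting paths. Finally, the sign conditions of $r$ such polynomials have $O(r^d)$ connected components in total.

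**Theorem 5.** *Consider continuous instances of bounded description complexity and span at most $k$.*

1. *A $(1+\varepsilon)$-approximate solution can be found in time $N^{O(k/\varepsilon)}$, for $0<\varepsilon\le1$.*
2. *If each obstacle meets at most $\Delta\ge2$ others, an optimal solution can be found in time $N^{O(k)}\,2^{O(k\Delta^d\log(k\Delta))}$.*

*For connected obstacles, Statement 2 applies with $k=\Delta+1$.*

*Proof.* Merging the pieces of the decomposition gives the partition graph in polynomial time. After a set $S$ is removed, the free space is the union of the cells in $V(S)$. A finite union of cells is connected exactly when those cells induce a connected subgraph, and it is then path connected. The continuous instance and its partition graph therefore have the same removal distances and the same span. Statement 1 follows from Theorem 3.

For Statement 2, take the at most $c(\Delta+2)$ polynomials that define $\mathcal C$, an obstacle $O_i$, and the obstacles meeting $O_i$. Each component of a sign condition that meets $O_i$ lies within a single cell. Thus $O_i$ covers $m=O(\Delta^d)$ cells, and Theorem 2 applies. □

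## 5. Applications

### 5.1. Obstacles of fixed shape

**Corollary 1.** *Fix $d$ and $D$, and let $\mathcal C=\mathbb R^d$. Suppose that each obstacle is connected, has bounded description complexity, contains a unit ball, and has diameter at most $D$. If the ply is at most $p\ge2$, then MCR is solvable exactly in time $N^{O(p)}2^{O(p^{d+1}\log p)}$.*

*Proof.* The obstacles that meet $O_i$ lie in a ball of radius $2D$. Comparing volumes shows that there are at most $p(2D)^d$ of them. Apply Theorem 5. □

This covers unit disks, unit balls, and congruent copies of a fixed polyhedron. The running time is polynomial for bounded ply and quasi-polynomial for polylogarithmic ply.

### 5.2. Mobile robots among movable objects

Let a robot have a base position $x$ in a convex set $K\subseteq\mathbb R^e$ and a posture $\theta$ in a connected set $\Theta$, so that $\mathcal C=K\times\Theta$. The posture records orientation and joint values, and $\Theta$ may encode joint limits and self-collision constraints. The robot occupies $x+A(\theta)$, where $A(\theta)$ lies within distance $\rho$ of the origin. Assume that $K$, $\Theta$, the relation $z\in A(\theta)$, and each workspace object have bounded description complexity.

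The density condition below is in the spirit of the low-density environments of van der Stappen et al. (1998), with an added bound on object size.

**Corollary 2.** *Suppose that each object lies in a ball of radius $R$, and that every ball of radius $R+2\rho$ meets at most $\lambda$ objects. For fixed $\lambda$, a smallest set of objects whose removal lets the robot reach its goal can be found in polynomial time.*

*Proof.* Let $O_i$ be the set of configurations that collide with object $i$. Quantifier elimination gives it a description of bounded complexity in polynomial time.

Let $c_i$ be the center of the ball containing the object. Every configuration in $O_i$ has its base within $R+\rho$ of $c_i$. Join two such configurations by moving the base along a segment and the posture along a path in $\Theta$. Throughout this motion the robot stays within $R+2\rho$ of $c_i$, so it meets at most $\lambda$ objects. Hence the span is at most $\lambda$, and $O_i$ meets at most $\lambda$ other obstacles. Apply Theorem 5. □

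The span can stay bounded even when one object has arbitrarily many neighbors.

**Corollary 3.** *For fixed $d$, MCR has a polynomial-time approximation scheme for a ball-shaped robot of radius $\rho$ moving in $\mathbb R^d$ among disjoint open balls of arbitrary radii at least $\rho$.*

*Proof.* Suppose that the robot, centered at $x$, meets a ball $B$. Move it straight to the center of $B$. After a distance of at most $2\rho$ it lies inside $B$, and until then it stays within $3\rho$ of $x$. Each ball it meets contains a ball of radius $\rho$ lying within $5\rho$ of $x$. These smaller balls are disjoint, so there are at most $5^d$ of them. The span is therefore at most $2\cdot5^d$, and Statement 1 of Theorem 5 applies. □

### 5.3. Excavation

Hauser proposed minimizing the number of cells carved out of a three-dimensional grid, with mining and rescue in mind. Grid cells have bounded size and density, so Corollary 2 solves this problem for any fixed robot of the kind described above. The lattice version can also be much faster.

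Let some cells of $\mathbb Z^d$ be solid. A robot occupies $x+A$, where $A\subseteq\{0,\dots,D\}^d$ is fixed, and $x$ moves by unit steps within a box.

**Corollary 4.** *The fewest solid cells that must be removed to connect two positions can be found in time polynomial in the volume of the box. The time is linear if the connected components of collision-free positions have bounded size.*

*Proof.* A solid cell $z$ covers at most $|A|$ positions, all in $z-\{0,\dots,D\}^d$. Along a monotone lattice path between two of them, the robot stays in $z+\{-D,\dots,D\}^d$. Thus $m\le|A|$ and $k\le(2D+1)^d$, and Theorem 2 applies.

Deleting the cells that cover the endpoints frees only a bounded number of positions. Under the additional hypothesis, the free components therefore still have bounded size. Normalization then takes linear time, and the contact graph has bounded degree. □

## 6. Extensions and open problems

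### 6.1. Multi-goal variants

The all-pairs variant asks for the fewest removals that make $\tau$ given terminals mutually reachable. Chechik et al. (2017) solve its secluded analogue for bounded degree and fixed $\tau$. The proof below searches for a solution of bounded treewidth inside an unrestricted graph, an approach used by Feldmann and Marx (2016).

**Theorem 6.** *For fixed $k$, $m$ and $\tau$, discrete all-pairs MCR is solvable in polynomial time. Hence, for fixed $\tau$, it is polynomial in the settings of Corollary 1 with bounded ply and of Corollaries 2 and 4.*

*Proof.* Normalize with all the terminals in place of $s$ and $t$. Let $T$ be a tree containing the terminals whose cover $S^\star$ is as small as possible. Form a graph $H$ on $S^\star$ by making $C[u]\cup C[v]$ a clique for each edge $uv$ of $T$.

Let $B$ be the ball of radius $r\ge1$ about an obstacle $i$ in $H$, and fix a vertex $z$ of $T$ in $O_i$. Any vertex covered by a member of $B$ is linked to $z$ by a chain of at most $r+1$ obstacles, in which consecutive obstacles cover equal or adjacent vertices. Its removal distance from $z$ is thus at most $(r+1)k$.

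Delete from $T$ all vertices covered by members of $B$, and keep the at most $\tau$ components that contain terminals. Each is adjacent to a deleted vertex, so each can be joined to $z$ at cost at most $(r+1)k$. Optimality gives $|B|\le\tau(r+1)k\le\gamma r$, where $\gamma=2\tau k$.

Campbell et al. (2022, Theorem 1) prove that a graph has treewidth at most $49\gamma^2+30\gamma$ if, for every $r\ge1$, its subgraphs of radius at most $r$ have at most $\gamma r$ vertices. So $H$ has a tree decomposition with bags of size at most $w=49\gamma^2+30\gamma+1$. Every clique lies in a bag, so every edge of $T$ lies in $G(X)$ for some bag $X$.

Now use all states $(X,\pi)$ with $|X|\le w$. Each state stores the smallest set $S\supseteq X$ found so far for which equivalent vertices are connected in $G(S)$. Initially, the state describing connectivity in $G(X)$ stores $X$. A *join* takes states $(X,\pi)$ and $(X',\pi')$, storing $S$ and $S'$, and offers $S\cup S'$ to $(X,\pi'')$. Here $\pi''$ is the relation generated by $\pi$ and $\pi'$, restricted to $V(X)$. Apply joins until no stored set improves. There are polynomially many states, and each improves at most $n+1$ times.

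For a subtree $Y$ of the decomposition, let $S_Y$ be the union of its bags, and let $G_Y$ be the union of their graphs $G(X)$. We claim that, for each bag $X$ of $Y$, the state describing connectivity in $G_Y$ on $V(X)$ stores a set of size at most $|S_Y|$.

The claim holds for a single bag. Otherwise, split $Y$ into $Y_1$ and $Y_2$ at an edge between $X$ and a neighboring bag $X'$. Then $S_{Y_1}\cap S_{Y_2}=X\cap X'$. Consequently $G_{Y_1}$ and $G_{Y_2}$ share only vertices of $V(X\cap X')$, and the join computes the correct relation. Both stored sets contain $X\cap X'$, so by induction their union has size at most $|S_{Y_1}|+|S_{Y_2}|-|X\cap X'|=|S_Y|$.

For the whole decomposition, the claim yields a state in which all terminals are equivalent and whose stored set has size at most $|S^\star|$. □

### 6.2. Costs and immovable obstacles

Integer costs between 1 and $W$ can be modeled by duplicating obstacles. This multiplies the span by at most $W$, so the polynomial-time results persist for fixed $W$. Unrestricted costs cannot be allowed unless P = NP. Weighted secluded path is NP-hard at maximum degree 4 (Chechik et al., 2017), and its obstacles are connected, with bounded size and overlap.

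Immovable obstacles can be modeled by deleting vertices of $G$. Theorems 2, 3 and 6 still apply if the span is bounded in the graph that remains.

### 6.3. Open theoretical questions

The main question left open is whether unit-cost MCR is polynomial for unit disks of unbounded ply in the plane. Stacked disks can act as walls, so the span is unbounded and our method gives no polynomial bound. It would also be useful to reduce the factor $(2km)^{O(km)}$. The present constants are large, and we have not tested the algorithms experimentally.

## 7. Conclusion

This paper showed that, when the span is bounded, the obstacles of an optimal removal set are spread evenly along the removal distance from the start. A search that remembers only a bounded window of obstacles is therefore exact. For unit costs, fixed dimension and bounded description complexity, this gives polynomial-time MCR among connected obstacles of bounded overlap, and for mobile robots among objects of bounded size and density.
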